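# Vandermonde mapping with signed amplitudes and separable permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed real amplitudes $a_1,\dots,a_d$, the Prony equations
$$\sum_{i=1}^d a_ix_i^k=m_k,\qquad k=1,2,\dots,$$
define the Vandermonde mapping on the prism $x_1\le\dots\le x_d$. For positive amplitudes, by the theorem of Arnold, Givental and Kostov, the first $d$ moments determine the nodes, and each level set of the first $k$ moments is contractible or empty.

We prove that, for real amplitudes of arbitrary signs, these two statements hold together if and only if the partial sums $0,\ a_1,\ a_1+a_2,\dots,\ a_1+\dots+a_d$ are distinct and form a separable permutation, i.e. avoid the patterns $2413$ and $3142$. We also find, for every real amplitude vector, the exact number of initial moments needed to determine all signals with these amplitudes and ordered real nodes.

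## 1. Introduction

Consider a signal with known real amplitudes $a=(a_1,\dots,a_d)$ and unknown ordered nodes,
$$F_x(t)=\sum_{i=1}^d a_i\,\delta(t-x_i),\qquad x\in\Pi_d=\{x\in\mathbb R^d:\ x_1\le\dots\le x_d\}.$$
Its moments are
$$m_k(x)=\sum_{i=1}^d a_ix_i^k .$$
The moment $m_0$ is known in advance. We call $\mathcal V_k=(m_1,\dots,m_k):\Pi_d\to\mathbb R^k$ the *Vandermonde mapping*, and its fibers
$$V_k(y)=\{x\in\Pi_d:\ \mathcal V_k(x)=y\}$$
the *Vandermonde varieties*. For positive amplitudes the following was shown by Arnold [2], Givental [11] and Kostov [16]:

* **(U)** $\mathcal V_d$ is one-to-one on $\Pi_d$;
* **(C)** each $V_k(y)$, $1\le k\le d$, is contractible or empty.

Batenkov and Yomdin [5, Section 7] identify $\mathcal V_d$ with the real Prony mapping at fixed amplitudes, and remark that (U) can fail when the signs vary. Varying signs cannot be avoided in the Prony problem: the finite differences which resolve node collisions in [5] have alternating coefficients. This suggests two questions.

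**Problem 1.1.** For which $a\in\mathbb R^d$ do (U) and (C) hold?

**Problem 1.2** (Amplitude-restricted Prony problem). Given $a\in\mathbb R^d$, find the least $k$ such that $m_1,\dots,m_k$ determine $F_x$ for all $x\in\Pi_d$.

We solve both. The answers depend only on the relative order of the partial sums of the amplitudes. In particular, (U) and (C) hold together precisely when this order is a separable permutation. Amplitudes with this property exist for every prescribed sequence of signs.

The extensions of the Arnold–Givental–Kostov theorem known to us keep the amplitudes positive. Basu and Riener [4] refine contractibility to a regular cell structure. Acevedo, Blekherman, Debus and Riener [1] treat other exponents on the positive orthant; see also Melánová, Sturmfels and Winter [17]. Goldman, Salman and Yomdin [12] allow signs, but let the amplitudes vary along their "Prony varieties". The amplitudes $\pm1$ occur in the finite Markov moment problem; see Gosse and Runborg [13]. With signs, the varieties may be unbounded, and the Hessian at a collision may be indefinite within a single cluster of nodes. Neither happens in the Morse-theoretic proof of (C) for positive amplitudes.

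Several of our tools are borrowed. Counting sign changes to compare power sums goes back to Laguerre; see Steinig [21]. Lemma 3.2 is an existence statement of Hobby–Rice type [14]. The idea of controlling the topology of a set through its coordinate slices is that of Basu, Gabrielov and Vorobjov [3]. Separable permutations appear in a different problem of Singularity Theory, on polynomials passing through a common zero, in Ghys [10]. We do not use that result.

In Section 2 we define separable amplitudes and state the main theorem.

In Section 3 we solve Problem 1.2 for all real amplitudes.

In Section 4 we show that, for separable amplitudes, every sign pattern in the difference of two distribution functions can be reproduced by a small motion of the nodes. This gives (U) and (C).

In Section 5 we show that, when the partial sums are distinct, a shortest forbidden pattern produces a collision singularity incompatible with (C).

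Finally, Appendix A controls the Vandermonde varieties at infinity.

## 2. Partial sums and separable amplitudes

**Definition 2.1.** Put $A_0=0$ and $A_i=a_1+\dots+a_i$. The vector $a$ is *non-resonant* if $A_0,\dots,A_d$ are pairwise distinct. A *crossing* is a quadruple $0\le p<i<j<q\le d$ with
$$A_j<A_p<A_q<A_i\qquad\text{or}\qquad A_j>A_p>A_q>A_i .$$
The vector $a$ is *separable* if it is non-resonant and has no crossing.

Crossings are the occurrences of the patterns $2413$ and $3142$. We use the standard description of the sequences avoiding them [8]. A sequence of distinct numbers has no crossing if and only if each of its segments of length at least two has a *cut*: a division into a left and a right part, one lying entirely below the other.

An $s$-dimensional face of $\Pi_d$ is given by indices $0=i_0<\dots<i_s=d$. On this face the nodes with indices in $(i_{r-1},i_r]$ coincide. The restriction of $\mathcal V_k$ to it is the Vandermonde mapping on $\Pi_s$ with partial sums $A_{i_0},\dots,A_{i_s}$.

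**Definition 2.2.** Let $\Pi_d^+=\Pi_d\cap\{x_1\ge0\}$, and define $m_\lambda=\sum a_ix_i^\lambda$ on $\Pi_d^+$ for all real $\lambda>0$. A path in $\Pi_d^+$ is *totally monotone* if each $x_i$ and each $m_\lambda$ is weakly monotone along it. The direction may depend on $i$ and $\lambda$.

**Theorem 2.3.** *For non-resonant $a\in\mathbb R^d$ the following are equivalent.*

1. *$a$ is separable.*
2. *Each $V_k(y)$, $1\le k\le d$, is contractible or empty.*
3. *For each $s$, the mapping $\mathcal V_s$ is one-to-one on every $s$-dimensional face of $\Pi_d$.*
4. *Any two points of $\Pi_d^+$ are joined by a totally monotone path.*

If $A_p=A_q$ with $p<q$, the cluster $x_{p+1}=\dots=x_q$ has total amplitude zero. It can be moved without changing any moment, so (U) fails. Together with Theorem 2.3, this answers Problem 1.1.

**Corollary 2.4.** *For arbitrary $a\in\mathbb R^d$, statements (U) and (C) hold together if and only if $a$ is separable.*

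The hyperplanes $A_i=A_j$ divide $\mathbb R^d$ into $(d+1)!$ open cones. By the enumeration of separable permutations [22], the cones in which (U) and (C) hold are counted by the large Schröder numbers: $2,6,22,90,394$ for $d=1,\dots,5$.

**Example 2.5.** A crossing forces at least two sign changes in $a$. So a non-resonant vector with at most one sign change is separable.

A vector with arbitrary signs and $|a_i|>|a_1|+\dots+|a_{i-1}|$ for all $i$ is also separable. Indeed, each of its partial sums lies above or below all the previous ones.

**Example 2.6.** For $a=(2,-3,2)$ the partial sums $0,2,-1,1$ form a crossing. Put $u=x_2-x_1$ and $v=x_3-x_2$. Then $V_2(0,-2)$ is given by
$$u^2-4uv+v^2=1,\qquad u,v\ge0,$$
and has two components.

Next, let $t_\pm=\frac32\pm\sqrt{7/12}$. The points $(t_-,2,t_+)$ and $(-t_+,-2,-t_-)$ have the same moments $m_1,\dots,m_4$. So all $2d-1=5$ moments are needed, just as if the amplitudes were unknown.

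## 3. Uniqueness in the amplitude-restricted Prony problem

### 3.1. Step functions and sign changes

For $x\in\Pi_d$ let $n_x(t)=\#\{i:x_i\le t\}$. The distribution function of $F_x$ is $A_{n_x(t)}$. For $x,x'\in\Pi_d$ put
$$h_{x,x'}(t)=A_{n_x(t)}-A_{n_{x'}(t)} .$$
This is a compactly supported step function, and it vanishes identically if and only if $F_x=F_{x'}$. For non-resonant $a$ this means $x=x'$. For smooth $\varphi$ we have
$$\sum_i a_i\big(\varphi(x_i')-\varphi(x_i)\big)=\int\varphi'(t)\,h_{x,x'}(t)\,dt. \tag{3.1}$$
Hence $\mathcal V_k(x)=\mathcal V_k(x')$ if and only if $h_{x,x'}$ is orthogonal to $1,t,\dots,t^{k-1}$.

The *sign word* of a step function lists the signs of its nonzero steps from left to right, with consecutive equal signs merged. A *subword* need not consist of consecutive letters.

Let $I$ be $\mathbb R$ or $(0,\infty)$. A continuous map $g=(g_1,\dots,g_k):I\to\mathbb R^k$ is a *Chebyshev system* if $\det(g_i(t_j))\ne0$ whenever $t_1<\dots<t_k$. We need two classical examples [15], [19, Part V]:

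* $1,t,\dots,t^{k-1}$ on $\mathbb R$;
* $t^{\mu_l-1}(\log t)^j$, $0\le j<k_l$, on $(0,\infty)$, for distinct real $\mu_l$ and $\sum k_l=k$.

**Lemma 3.1.** *Let $g$ be a Chebyshev system of size $k$. Let $\nu_1,\dots,\nu_r$, $r\le k$, be compactly supported probability measures on $I$ such that $t_1<\dots<t_r$ almost everywhere for their product. Then the vectors $\int g\,d\nu_j$ are linearly independent.*

*In particular, a nonzero step function with compact support in $I$ which is orthogonal to $g$ has a sign word of length at least $k+1$.*

*Proof.* Adding point masses on the right, we may assume $r=k$. The determinant of the vectors is the integral of $\det(g_i(t_j))$ against the product measure, and this integrand has constant sign. For the second statement, split the function into its parts of constant sign. ∎

**Lemma 3.2.** *Let $g$ be a Chebyshev system of size $k\ge0$, and let $c_0,\dots,c_k$ be nonzero numbers of alternating signs. For $\varepsilon>0$ put $\Delta=\{u\in\mathbb R_{\ge0}^{k+1}:\sum u_j=\varepsilon\}$. Let $l_0,\dots,l_k:\Delta\to I$ be continuous, with $l_j(u)+u_j\le l_{j+1}(u)$. Then there is $u\in\Delta$, with all $u_j>0$, for which*
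$$\sum_{j=0}^k c_j\,\mathbf 1_{(l_j(u),\,l_j(u)+u_j)}$$
*is orthogonal to $g$.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Fix $t_0<\dots<t_k$ in $I$. For $\theta\in[0,1]$, let $\nu_{j,\theta,u}$ be the uniform probability measure on the interval with left end $(1-\theta)l_j(u)+\theta t_j$ and length $(1-\theta)u_j$. It is a point mass if this length is zero. The map
$$\Phi_\theta(u)=\sum_j c_ju_j\int g\,d\nu_{j,\theta,u}$$
is continuous in $(\theta,u)$.

For $u\in\partial\Delta$, between $1$ and $k$ of the $u_j$ are nonzero, and the corresponding measures are ordered as in Lemma 3.1. So $\Phi_\theta\neq0$ on $\partial\Delta$.

By Cramer's rule, the unique linear relation among $g(t_0),\dots,g(t_k)$ has nonzero alternating coefficients. Therefore $\Phi_1(u)=\sum u_jc_jg(t_j)$ maps $\Delta$ affinely onto a $k$-simplex with $0$ in its interior. Its degree at $0$ is $\pm1$. The same holds for $\Phi_0$, which thus has an interior zero. ∎

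### 3.2. The number of moments

**Definition 3.3.** An *alternating chain* of length $n$ is a sequence of pairs $(i_r,j_r)\in\{0,\dots,d\}^2$ with
$$i_1\le\dots\le i_n,\qquad j_1\le\dots\le j_n,$$
such that the differences $A_{i_r}-A_{j_r}$ are nonzero and alternate in sign. Let $N(a)$ be the greatest length of such a chain.

This number is found in $O(d^2)$ steps by dynamic programming on the grid.

**Theorem 3.4.** *Let $a\in\mathbb R^d$ and $k\ge1$. The moments $m_1,\dots,m_k$ determine $F_x$ for all $x\in\Pi_d$ if and only if $k\ge N(a)$. In particular, for non-resonant $a$ the mapping $\mathcal V_k$ is one-to-one if and only if $k\ge N(a)$.*

*Proof.* Both $n_x$ and $n_{x'}$ are nondecreasing, so the sign word of $h_{x,x'}$ has length at most $N(a)$. If $k\ge N(a)$ and $\mathcal V_k(x)=\mathcal V_k(x')$, then $h_{x,x'}=0$ by Lemma 3.1.

If $k<N(a)$, take an alternating chain $(i_0,j_0),\dots,(i_k,j_k)$. By Lemma 3.2 there are $t_0<\dots<t_{k+1}$ such that the function equal to $A_{i_r}-A_{j_r}$ on $[t_r,t_{r+1})$, and to zero elsewhere, is orthogonal to $1,\dots,t^{k-1}$.

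Define $x,x'\in\Pi_d$ by their counting functions. Let $(n_x,n_{x'})$ equal $(0,0)$ before $t_0$, equal $(i_r,j_r)$ on $[t_r,t_{r+1})$, and equal $(d,d)$ from $t_{k+1}$ on. The function above is then $h_{x,x'}$. So $F_x\ne F_{x'}$, while $\mathcal V_k(x)=\mathcal V_k(x')$. ∎

Exchanging $i_r$ and $j_r$ reverses all the signs in a chain. Hence chains can be joined, and for the concatenation of two amplitude vectors we get
$$N(a,a')\ge N(a)+N(a'). \tag{3.2}$$
Moreover, $i_r+j_r$ strictly increases along a chain. It follows that, for non-resonant $a$,
$$d\le N(a)\le 2d-1 .$$

For odd $d$ the upper bound is attained. Take $A_i=(-1)^{i+1}(i+1)$ for $0<i<d$ and $A_d=1$, with the chain
$$(1,0),(2,0),\dots,(d,0),(d,1),\dots,(d,d-1).$$
For $d=3$ this chain shows that $N(a)=5$ whenever $(0,1,2,3)$ is a crossing.

*Proof of Theorem 2.3, (3)⇒(1).* Given a crossing $p<i<j<q$, consider the face defined by the index set $\{0,p,i,j,q,d\}$, and let $s$ be its dimension. Its amplitude vector consists of a triple with $N=5$ and $s-3$ further nonzero entries. By (3.2), it has $N\ge s+2$. By Theorem 3.4, $\mathcal V_s$ is not one-to-one on this face. ∎

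**Corollary 3.5.** *Let $a_1,a_2,\dots$ be independent, with a common symmetric atomless distribution. Then $N(a_1,\dots,a_d)/d$ converges almost surely to a constant greater than $1$.*

*Proof.* By (3.2) and Kingman's subadditive ergodic theorem, the limit exists and equals $\sup_d\mathbb E\,N(a_1,\dots,a_d)/d$. Let $t>0$ lie in the support of the distribution. With positive probability, $a_1,-a_2,a_3$ lie in $(3t/4,5t/4)$ and $-a_2$ is the largest of the three. Then $(0,1,2,3)$ is a crossing. Hence $\mathbb E\,N(a_1,a_2,a_3)>3$. ∎

Unlike (C), statement (U) by itself forbids no pattern.

**Proposition 3.6.** *Every permutation is the order type of a subsequence of the partial sums of some non-resonant vector satisfying (U). In particular, (U) does not imply (C).*

*Proof.* Let the permutation have length $n$. Replace each entry by an increasing block of $L\ge n+1$ values close to it, and shift so that the first value is $0$. Then $d=nL-1$, and the grid $\{0,\dots,d\}^2$ splits into $n^2$ squares.

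An alternating chain meets at most $2n-1$ squares. It has at most one element in an off-diagonal square, since the sign is constant there. It has at most $L-1$ elements in a diagonal square, since there the sign is that of $i-j$, so that $\max(i_r,j_r)$ strictly increases.

If the chain meets all the diagonal squares, it meets at most $n-1$ others, and its length is at most $n(L-1)+n-1=d$. Otherwise its length is at most $(n-1)(L-1)+2n-1\le d$. So $N(a)=d$. The last assertion follows from Theorem 2.3, applied to the pattern $2413$. ∎

## 4. Separable amplitudes and motions of colliding nodes

### 4.1. Small motions

Fix $x\ne x'$ in $\Pi_d$. Call an index $i$ *active* if $x_i\neq x_i'$. Let $\{i^-+1,\dots,i^+\}$ be the set of all $j$ with $x_j=x_i$. With $e_j$ the standard basis vectors, define for active $i$
$$\begin{aligned}
v_i&=e_i+\dots+e_{i^+}, & c_i&=A_{i^+}-A_{i-1}, &&\text{if } x_i'>x_i,\\
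v_i&=-(e_{i^-+1}+\dots+e_i), & c_i&=A_{i^-}-A_i, &&\text{if } x_i'<x_i.
\end{aligned}$$

Since $x'$ is ordered, within each cluster of $x$ the nodes that must move left come first, and those that must move right come last. So for small $u_i\ge0$ the point
$$z=x+\sum_{i\text{ active}}u_iv_i$$
lies in $\Pi_d$, and each $z_i$ lies between $x_i$ and $x_i'$.

Put $J_i=(z_i-u_i,z_i)$ if $x_i'>x_i$, and $J_i=(z_i,z_i+u_i)$ if $x_i'<x_i$. These intervals are disjoint and ordered as their indices. On $J_i$ the pair $(n_x,n_z)$ equals $(i^+,i-1)$ in the first case and $(i^-,i)$ in the second. Therefore, almost everywhere,
$$h_{x,z}=\sum_{i\text{ active}}c_i\mathbf 1_{J_i}. \tag{4.1}$$

The next proposition is where the cuts are used.

**Proposition 4.1.** *If $a$ is separable, the sign word of $h_{x,x'}$ is a subword of the sequence of signs of the $c_i$, with the active indices taken in increasing order.*

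*Proof.* Divide $A_0,\dots,A_d$ at a cut, then divide each part at a cut, and continue until only single terms remain. The *depth* of $i\in\{1,\dots,d\}$ is the stage at which $A_{i-1}$ is divided from $A_i$.

For $p<q$, the integer interval $(p,q]$ has a unique index $\kappa(p,q)$ of least depth, namely the one at which $A_p$ is divided from $A_q$. It has two properties.

(a) For $p\le j<\kappa(p,q)\le l\le q$, the difference $A_l-A_j$ has the sign of $A_q-A_p$. Indeed, until that division all of $A_p,\dots,A_q$ lie in one part.

(b) If $p\le p'$ and $q\le q'$, then $\kappa(p,q)\le\kappa(p',q')$. Otherwise these two distinct indices would both lie in both intervals, and each would have smaller depth than the other.

Let $h_{x,x'}(t)\neq0$, and write $n=n_x(t)$, $n'=n_{x'}(t)$. Put $i=i(t)=\kappa(\min(n,n'),\max(n,n'))$.

* If $n'<n$, then $x_i\le t<x_i'$. So $i$ is active and $n'\le i-1<i\le i^+\le n$. By (a), $c_i=A_{i^+}-A_{i-1}$ has the sign of $A_n-A_{n'}$.
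* If $n<n'$, then $x_i'\le t<x_i$. So $i$ is active and $n\le i^-<i\le n'$. By (a), $c_i=A_{i^-}-A_i$ again has the sign of $A_n-A_{n'}$.

Thus $c_{i(t)}$ has the sign of $h_{x,x'}(t)$. By (b), $i(t)$ is nondecreasing in $t$. Choose one value of $t$ for each letter of the sign word. Consecutive letters differ, so the corresponding indices strictly increase. ∎

*Proof of Theorem 2.3, (1)⇒(3).* By Proposition 4.1, the sign word of $h_{x,x'}$ has at most $d$ letters. By Lemma 3.1, $\mathcal V_d$ is one-to-one. The amplitude vector of a face is separable as well, so the same argument applies to it. ∎

### 4.2. Constructing a path

For a step function $h$ with compact support in $(0,\infty)$, put $\hat h(\lambda)=\int t^{\lambda-1}h(t)\,dt$. By (3.1), for points with positive nodes,
$$m_\lambda(x')-m_\lambda(x)=\lambda\,\hat h_{x,x'}(\lambda). \tag{4.2}$$

Suppose $h\neq0$. Zeros of $\hat h$ of total multiplicity $k$ make $h$ orthogonal to a Chebyshev system $t^{\mu_l-1}(\log t)^j$ of size $k$. So Lemma 3.1 gives Laguerre's rule: the number of real zeros of $\hat h$, with multiplicities, is less than the length of the sign word of $h$. Also, for large $\lambda$ the sign of $\hat h(\lambda)$ is the last letter of this word.

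**Lemma 4.2.** *Let $a$ be separable, let $x\ne x'$ in $\Pi_d$ have positive nodes, and let $\Lambda\subset(0,\infty)$ be finite. There is $z\in\Pi_d\setminus\{x,x'\}$ such that each of the functions $x_1,\dots,x_d$ and $m_\lambda$, $\lambda\in\Lambda$, takes at $z$ a value weakly between its values at $x$ and $x'$.*

*Proof.* Put $h=h_{x,x'}$, and let $\hat h$ have $k$ real zeros, counted with multiplicities. The sign word of $h$ has at least $k+1$ letters. By Proposition 4.1, its last $k+1$ letters are the signs of $c_{i_0},\dots,c_{i_k}$ for some active indices $i_0<\dots<i_k$.

In (4.1), let only $u_{i_0},\dots,u_{i_k}$ be nonzero, with a small sum $\varepsilon$. Apply Lemma 3.2 with the Chebyshev system associated with the zeros of $\hat h$. We obtain $z\ne x$ such that $\hat h_{x,z}$ vanishes at these zeros with at least the same multiplicities.

The sign word of $h_{x,z}$ has exactly $k+1$ letters. By Laguerre's rule, $\hat h_{x,z}$ and $\hat h$ have exactly the same real zeros and multiplicities. They also have the same sign for large $\lambda$, and hence on the whole real line.

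As $\varepsilon\to0$, we have $z\to x$ and $\hat h_{x,z}(\lambda)\to0$. So for small $\varepsilon$ we have $z\ne x'$, and $\hat h_{x,z}(\lambda)$ lies between $0$ and $\hat h(\lambda)$ for all $\lambda\in\Lambda$. It remains to apply (4.2). ∎

*Proof of Theorem 2.3, (1)⇒(4).* First let $x,x'$ have positive nodes, and fix a finite $\Lambda$. Let $K\subset\Pi_d$ be the compact set of points lying coordinatewise between $x$ and $x'$, with the metric
$$\rho(z,z')=\sum_i|z_i-z_i'|+\sum_{\lambda\in\Lambda}|m_\lambda(z)-m_\lambda(z')| .$$
By Lemma 4.2, for any two distinct points of $K$ there is a third point of $K$ metrically between them. By Menger's theorem [7, Theorem 14.1], in a complete metric space with this property any two points are joined by an isometric copy of a segment.

Along such a segment from $x$ to $x'$, the triangle inequality is an equality for each summand of $\rho$. So each $x_i$ and each $m_\lambda$, $\lambda\in\Lambda$, is monotone. Parametrized proportionally to $\ell^1$-length on $[0,1]$, this path is Lipschitz with constant $\|x-x'\|_1$.

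For general $x,x'\in\Pi_d^+$, add $1/n$ to all the nodes, and take finite sets $\Lambda_n$ increasing to the set of positive rationals. By the Arzelà–Ascoli theorem, a subsequence of the resulting paths converges. Monotonicity survives in the limit, and extends to all $\lambda>0$ by continuity. ∎

### 4.3. Contractibility

**Lemma 4.3.** *Let $S\subset\mathbb R^d$ be a nonempty closed semialgebraic set, any two points of which are joined in $S$ by a path with monotone coordinates. Then $S$ is contractible.*

*Proof.* We use triangulability of semialgebraic sets [6], and the following case of Smale's Vietoris theorem [20]. A continuous surjection of connected compact polyhedra, whose fibers are contractible compact polyhedra, induces isomorphisms of all homotopy groups.

For compact $S$ we argue by induction on $d$, the case $d=0$ being trivial. The last coordinate maps $S$ onto a closed interval. Its fibers are subsets of $\mathbb R^{d-1}$ satisfying the same hypothesis, so they are contractible. The theorems of Smale and Whitehead now show that $S$ is contractible.

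In general, every nonempty set $S\cap[-R,R]^d$ satisfies the hypothesis. Hence all the homotopy groups of $S$ vanish, and $S$ is contractible. ∎

*Proof of Theorem 2.3, (4)⇒(2).* A common translation of the nodes acts on $(m_1,\dots,m_k)$ by an invertible affine map, so it permutes the varieties $V_k(y)$. Given two points of $V_k(y)$, translate them into $\Pi_d^+$ and join them by a totally monotone path. The moments $m_1,\dots,m_k$ agree at its ends, so they are constant along it. Translate back and apply Lemma 4.3. ∎

**Corollary 4.4.** *Let $a$ be separable, or a limit of separable vectors, and let $k\ge1$.*

1. *Each $V_k(y)$ is contractible or empty.*
2. *For any $\tilde m_j\in\mathbb R$ and $\varepsilon_j\ge0$, the set of nonnegative noisy solutions*
$$\{x\in\Pi_d^+:\ |m_j(x)-\tilde m_j|\le\varepsilon_j,\ j=1,\dots,k\}$$
*is contractible or empty.*
3. *Any two points of $\mathcal V_k(\Pi_d^+)$ are joined inside this set by a path whose $\ell^1$-length equals their $\ell^1$-distance.*

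*Proof.* Statement (4) of Theorem 2.3 passes to limits in $a$, again by the Arzelà–Ascoli theorem. The proof of (4)⇒(2) did not use non-resonance, which gives the first assertion. A totally monotone path with both ends in the set of the second assertion stays in that set, so Lemma 4.3 applies. The image of a totally monotone path under $\mathcal V_k$ gives the third assertion. ∎

The third assertion is a signed counterpart, for nonnegative nodes, of the Whitney property proved by Kostov [16].

The corollary covers all vectors with at most one sign change. It also covers the Markov amplitudes $(1,-1,1,-1,\dots)$, which are the limit of the separable vectors $a_i=(-1)^{i+1}(1+\varepsilon)^i$. For resonant vectors, where (U) always fails, we obtain only this sufficient condition for (C).

## 5. Non-separable collisions

It remains to prove (2)⇒(1). Let $a$ be non-resonant, and choose a crossing $p<i<j<q$ with $q-p$ minimal.

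**Theorem 5.1.** *Put $s=d-(q-p)+1$, so that $s+1\le d-1$. Then some nonempty variety $V_{s+1}(y)$ is not contractible.*

### 5.1. The quadratic form of a shortest crossing

Put $B=A_q-A_p$ and $b_l=(A_l-A_p)/B$. Then $b_p=0$, $b_q=1$, $b_i>1$ and $b_j<0$. We say that an index $p<l<q$ has type $H$ if $b_l>1$, type $M$ if $0<b_l<1$, and type $L$ if $b_l<0$.

**Lemma 5.2.** *The types of $p+1,\dots,q-1$ form a word $H\cdots H\,M\cdots M\,L\cdots L$, with at least one $H$ and at least one $L$.*

*Proof.* Let $\alpha,\beta,\gamma$ be the values of $b$ at three increasing indices in $(p,q)$.

* The values $(0,\alpha,\beta,\gamma)$ form a crossing if the types are $HLM$, or $HLH$ with $\alpha>\gamma$, or $LHL$ with $\alpha<\gamma$.
* The values $(\alpha,\beta,\gamma,1)$ form a crossing if the types are $MHL$, or $HLH$ with $\alpha<\gamma$, or $LHL$ with $\alpha>\gamma$.

These crossings are shorter than the chosen one. So none of $HLH$, $LHL$, $MHL$, $HLM$ occurs as a subword, whereas $HL$ does. The first two exclusions put every $H$ before every $L$. The other two put every $M$ between them. ∎

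In the variables $u=(u_{p+1},\dots,u_{q-1})$ define
$$Q(u)=\sum_{l,n}b_{\min(l,n)}\big(1-b_{\max(l,n)}\big)u_lu_n,\qquad
\ell(u)=\sum_{l\text{ of type }H}b_lu_l-\sum_{l\text{ of type }L}(1-b_l)u_l .$$

**Lemma 5.3.** *There is $c>0$ with $Q(u)+\ell(u)^2\ge c|u|^2$ for all $u\ge0$. On the positive $u_{p+1}$-axis we have $Q<0$ and $\ell>0$. On the positive $u_{q-1}$-axis we have $Q<0$ and $\ell<0$.*

*Proof.* Let $l\le n$. By Lemma 5.2, the $(l,n)$ entry of the symmetric matrix of $Q+\ell^2$ is as follows.

| Types of $l,n$ | Entry |
|---|---|
| $HH$ | $b_l>0$ |
| $LL$ | $1-b_n>0$ |
| $HL$ | $0$ |
| $HM$, $MM$, $ML$ | $b_l(1-b_n)>0$ |

All the entries are nonnegative and the diagonal is positive, which gives the inequality. The other statements hold because $b_{p+1}>1$ and $b_{q-1}<0$. ∎

### 5.2. From the collision to the global topology

The following lemma is proved in Appendix A.

**Lemma 5.4.** *Let $a$ be non-resonant, $k\ge1$ and $C>0$. For all sufficiently large $R$ and all $|y|\le C$, the set $V_k(y)\cap\{|x|\le R\}$ is a retract of $V_k(y)$.*

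*Proof of Theorem 5.1.* Choose $x^*\in\Pi_d$ with $x^*_{p+1}=\dots=x^*_q=\tau$ and no other coincidences. It has $s$ distinct nodes. Put $X=V_s(\mathcal V_s(x^*))$.

**Local form.** Use as linear coordinates on $\mathbb R^d$ the gaps $u_l=x_{l+1}-x_l$, $p<l<q$, together with $w=(w_1,\dots,w_s)$. Here $w$ consists of the nodes outside the cluster and the center
$$\xi=B^{-1}\sum_{p<l\le q}a_lx_l .$$
Let $\alpha_r\neq0$ be the amplitude attached to $w_r$, which is $B$ for the center. Near $x^*$ we have $m_k=\sum_r\alpha_rw_r^k+O(|u|^2)$. The Jacobian of $\mathcal V_s$ in $w$ at $x^*$ is a nonzero multiple of a Vandermonde determinant. By the implicit function theorem, $X$ is near $x^*$ a graph
$$w=w^*+O(|u|^2),\qquad u\ge0 .$$

Let $P$ be a monic polynomial of degree $s+1$ with critical points $w_1^*,\dots,w_s^*$. Then $P''(\tau)\ne0$. The lower moments are constant on $X$, so on this graph
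$$\begin{aligned}
m_{s+1}(x)-m_{s+1}(x^*)&=\sum_l a_l\big(P(x_l)-P(x_l^*)\big)\\
&=\tfrac12P''(\tau)\sum_{p<l\le q}a_l(x_l-\xi)^2+O(|u|^3).
\end{aligned}$$
Expanding in the gaps gives
$$\sum_{p<l\le q}a_l(x_l-\xi)^2=B^{-1}\sum_{p<l<n\le q}a_la_n(x_n-x_l)^2=B\,Q(u).$$
Define on all of $X$ the function
$$f=\frac{2\,\big(m_{s+1}-m_{s+1}(x^*)\big)}{B\,P''(\tau)} .$$
Its level sets are varieties $V_{s+1}(y)$, and near $x^*$ we have $f=Q(u)+O(|u|^3)$.

Let $U$ be the part of the graph over $|u|\le\delta$. For small $\delta$ this is a compact neighborhood of $x^*$ in $X$, and its part over $|u|<\delta$ is open in $X$. By Lemma 5.3 we may also assume that
$$\ell(u)\ne0\quad\text{at every point of } U\setminus\{x^*\}\text{ with } f\le0. \tag{5.1}$$

**Global argument.** Suppose that all the nonempty level sets of $f$ are contractible. Choose $R$ so large that $U\subset\{|x|\le R\}$ and Lemma 5.4 applies to the levels $-1\le f\le0$. Put
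$$Y=\{x\in X:\ f(x)\le0,\ |x|\le R\},\qquad K_c=Y\cap\{f=c\}.$$
The set $Y$ is compact. For $-1\le c\le0$, each nonempty $K_c$ is a retract of a contractible set, and so is contractible.

Define $\Theta:Y\to S^1$ by
$$\Theta=\exp\!\big(\pi\imath\,\operatorname{sgn}\ell(u)\,|u|/\delta\big)\ \text{ on } Y\cap U,\qquad \Theta=-1\ \text{ on } Y\setminus U .$$
By (5.1), $\Theta$ is continuous, and it equals $1$ only at $x^*$.

Since $K_0$ is contractible, we can write $\Theta=e^{\imath\phi}$ on $K_0$, with $\phi$ continuous and $\phi(x^*)=0$. Extend $\phi$ continuously to $Y$. Then
$$\psi=\phi+\operatorname{Arg}(\Theta e^{-\imath\phi})$$
is a continuous argument of $\Theta$ on a neighborhood of $K_0$ in $Y$. By compactness, this neighborhood contains $K_{-\varepsilon}$ for all small $\varepsilon>0$. Near $x^*$, continuity forces $\psi=\pi\operatorname{sgn}\ell(u)\,|u|/\delta$.

By Lemma 5.3, for small $\varepsilon$ the set $K_{-\varepsilon}$ has points close to $x^*$ over both the $u_{p+1}$-axis and the $u_{q-1}$-axis. The function $\psi$ is positive at the former and negative at the latter. It does not vanish on $K_{-\varepsilon}$, because $x^*\notin K_{-\varepsilon}$. So $K_{-\varepsilon}$ is disconnected, a contradiction. ∎

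This completes the proof of Theorem 2.3.

## Appendix A. Proof of Lemma 5.4

For $x\in\Pi_d$ let $E_x$ be the linear span of the smallest face containing $x$. Let $\Omega$ be the set of $x\in\Pi_d\setminus\{0\}$ at which the differential of $(\mathcal V_k,|x|)$ maps $E_x$ onto $\mathbb R^{k+1}$. It is open in $\Pi_d$, because $E_{x'}\supset E_x$ for $x'$ near $x$. By homogeneity, it is invariant under dilations.

We claim that $V_k(0)\setminus\{0\}\subset\Omega$. Let $x$ belong to this set and have distinct nodes $\tau_r$, with total amplitudes $\alpha_r$. These amplitudes are nonzero by non-resonance. We have $\sum_r\alpha_r\tau_r^j=0$ for $j=1,\dots,k$, and some $\tau_r$ is nonzero. So there are more than $k$ nonzero $\tau_r$. Hence $d\mathcal V_k$ has rank $k$ on $E_x$, where its matrix is $(j\alpha_r\tau_r^{j-1})$. By Euler's identity, the vector $x\in E_x$ lies in its kernel, while the derivative of $|x|$ along $x$ is nonzero. This proves the claim.

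By compactness, there is $\eta>0$ such that $\Omega$ contains all unit vectors of $\Pi_d$ with $|\mathcal V_k|<\eta$. For $|x|\ge1$ we have $|\mathcal V_k(x/|x|)|\le|\mathcal V_k(x)|/|x|$. So if $R>\max(1,C/\eta)$ and $|y|\le C$, then
$$V_k(y)\cap\{|x|\ge R\}\subset\Omega .$$

Each $x^0\in\Omega$ has a neighborhood in $\mathbb R^d$ which meets only the walls $x_i=x_{i+1}$ passing through $x^0$, and which carries a smooth vector field $v$ with values in $E_{x^0}$ such that
$$d\mathcal V_k(v)=0,\qquad d|x|(v)=-1 .$$
These fields are tangent to all the walls. A partition of unity glues them into one field with the same properties on a neighborhood of $\Omega$. Its flow preserves $\Pi_d$ and $\mathcal V_k$.

A trajectory starting at $x\in V_k(y)$ with $|x|\ge R$ stays in a compact subset of $\Omega$ until it reaches the sphere of radius $R$, at time $|x|-R$. Send $x$ to this endpoint, and fix the points with $|x|\le R$. This is the required retraction. ∎
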